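# Finding the *K* shortest hyperpaths in an acyclic hypergraph using a single sweep

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nielsen, Pretolani and Andersen showed that the $K$ shortest hyperpaths in an acyclic directed hypergraph with $n$ nodes and size $\kappa$ can be found in $O(\kappa K)$ time, for both the distance and the value weighting function. We reduce the time per hyperpath by a polynomial factor whenever $\kappa\ge n^{1+\gamma}$ for a fixed $\gamma>0$. Both functions then admit the bound $O(\kappa^{C}+K\kappa^{1-\eta})$, where $C$ and $\eta>0$ depend only on $\gamma$. Under the $k$-Orthogonal Vectors conjecture, the density condition cannot be dropped.

Using fast matrix multiplication we also obtain, at any density, the bound $O(\kappa+n^{C}+Kn^{3/2+\varepsilon}+K\log K)$ for the distance function, with $C$ depending on $\varepsilon>0$. For the value function and $K$ a fixed power of $n$, the time beyond reading the input is essentially that of multiplying a $K\times n$ matrix by an $n\times n$ matrix. The algorithms are deterministic, use unit-cost exact arithmetic, and receive $K$ in advance.

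*Keywords:* Directed hypergraphs, $K$ shortest hyperpaths, Reoptimization, Matrix multiplication.

## 1 Introduction

A hyperpath in a directed hypergraph describes a plan in which one step may depend on several others. The basic theory is presented by Gallo, Longo, Pallottino, and Nguyen [11]. Hyperpaths in acyclic hypergraphs represent routing strategies in stochastic time-dependent networks (Pretolani [20]) and policies in finite-horizon Markov decision processes (Nielsen and Kristensen [17]). In such models one often needs a ranked list of good solutions.

Nielsen, Andersen, and Pretolani [16] gave an $O(n\kappa K)$ algorithm for ranking hyperpaths in an acyclic hypergraph. The closest work to ours is that of Nielsen, Pretolani, and Andersen [18], who lowered this to $O(\kappa K)$ for the distance and value functions. We know of no published improvement of their bound. Ghosh, Sharma, Chakrabarti, and Dasgupta [12] study related best-first methods for AND/OR graphs. Faster algorithms are known for paths in graphs (Eppstein [8]) and for derivations (Huang and Chiang [13]). A derivation may use different hyperarcs at different occurrences of a node, so ranking derivations is a different problem.

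We prove the bounds in the table below. Here the integer $c\ge1$ and the reals $k,\varepsilon>0$ are arbitrary constants, $\omega(k)$ is the exponent of multiplying an $N^k\times N$ matrix by an $N\times N$ matrix, and $\theta=\omega(k)-k$. The number $\theta$ tends to $1$ as $k$ grows.

| Function | Time | Result |
|---|---|---|
| distance | $\kappa^{O(c)}+O\big(Kn\kappa^{2/c}+K\kappa^{1-1/(c+2)^2}\big)$ | Theorem 6 |
| distance | $O(\kappa+n^{\omega(k)+\varepsilon}+Kn^{1+\theta/2+\varepsilon}+K\log K)$ | Theorem 7 |
| value | $O(\kappa+n^{\omega(k)+\varepsilon}+Kn^{\theta+\varepsilon}+K\log K)$ | Theorem 7 |
| value | $O(n\kappa+nK+K\log K)$ | Theorem 5 |

The last bound is the simplest, since the value function is linear and the effect of a removed hyperarc can be subtracted. The distance function is built from maxima, which cannot be undone in this way. We deal with this by constructing all $K$ hyperpaths together, in one sweep over the nodes, so that they can share their computations.

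Section 2 contains definitions and three tools. Section 3 describes the sweep and proves the upper bounds. Section 4 gives lower bounds, and Section 5 concludes.

## 2 Directed hypergraphs

Let $\mathcal H$ be an acyclic directed hypergraph with $n$ nodes and $m$ hyperarcs. A hyperarc $e$ has a nonempty *tail* $T(e)$, a *head* $h(e)$, a weight $w(e)\ge0$, and multipliers $a_e(y)\ge 0$ for $y\in T(e)$. Parallel hyperarcs are allowed. The *size* is $\kappa=\sum_e(|T(e)|+1)$, and we assume $\kappa\ge n$. We write $FS(x)$ for the set of hyperarcs with $x$ in the tail.

We are given an origin $s$ and a destination $t\neq s$, joined by at least one hyperpath. In $O(\kappa)$ time we can order the nodes topologically and discard, with their hyperarcs, the nodes that follow $t$ or have no hyperpath from $s$. Thus we assume that the nodes are $s=1,2,\dots,n=t$, that tail nodes are lower than their head, and that each node except $s$ is a head. Tails are stored as sorted arrays.

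As in [18], operations on real numbers take unit time. For the distance function, weights are only added and compared. A hyperpath is reported by its weight and the names of its at most $n-1$ hyperarcs.

### 2.1 Hyperpaths and weighting functions

A *predecessor function* $\tilde p$ assigns to each $v\ne s$ a hyperarc with head $v$. Its *digraph* has an arc from $v$ to each $y\in T(\tilde p(v))$, with length $w(\tilde p(v))$ and multiplier $a_{\tilde p(v)}(y)$. These arcs lead from higher to lower nodes. The nodes reachable from $t$, together with their predecessors, form an $s$-$t$ *hyperpath*, and every $s$-$t$ hyperpath arises in this way.

Node weights are defined by $W(s)=0$ and
$$W(v)=w(\tilde p(v))+F(\tilde p(v)). \tag{1}$$
The *distance* function has $F(e)=\max_{y\in T(e)}W(y)$, and the *value* function has $F(e)=\sum_{y\in T(e)}a_e(y)W(y)$. The weight of the hyperpath is $W(t)$.

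One pass over the nodes finds, in $O(\kappa)$ time, a predecessor function $p$ that minimizes all node weights [11]. Denote these weights by $W^*(v)$, and let $W^*(e)$ be $w(e)+F(e)$ evaluated at them. Then $W^*(e)\ge W^*(h(e))$.

### 2.2 Sidetracks and reoptimization

We borrow the term *sidetrack* from Eppstein [8] for a hyperarc $e\ne p(h(e))$.

**Definition 1** Let $S$ be a set of sidetracks with distinct heads. The predecessor function $p_S$ uses these sidetracks at their heads and agrees with $p$ elsewhere. Its digraph, hyperpath and hyperpath weight are denoted by $G_S$, $\pi_S$ and $W(S)$. The set $S$ is *feasible* if all its heads lie in $\pi_S$.

Feasible sets correspond one-to-one to $s$-$t$ hyperpaths.

Let $l_S(x)$ be the greatest length of a $t$-$x$ path in $G_S$. Here and below, an empty maximum is $-\infty$. Let $f_S(x)$ be the sum, over these paths, of the products of their multipliers. For the distance function, the *label* of $S$ at $x$ is $l_S(x)$. For the value function, it is $f_S(x)$ together with a bit telling whether $x\in\pi_S$. In both cases the label determines whether $x\in\pi_S$, and it depends only on the sidetracks with heads above $x$.

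It follows that removing the sidetrack with the lowest head from a nonempty feasible set leaves a feasible set, its *parent*. The feasible sets thus form a tree with root $\varnothing$. The children of $S$ are the sets $S+e$, where $e$ is a sidetrack whose head lies in $\pi_S$ and below all heads of $S$. The next theorem restates Theorems 4 and 5 of [18].

**Theorem 1** *Let $S+e$ be a child of $S$, and let $x=h(e)$. For the value and the distance function, respectively,*
$$W(S+e)=W(S)+f_S(x)\big(W^*(e)-W^*(x)\big),$$
$$W(S+e)=\max\{W(S),\ l_S(x)+W^*(e)\}.$$

**Proof** Under both $p_S$ and $p_{S+e}$, the nodes below $x$ have their weights $W^*$. Hence the weight of $x$ rises from $W^*(x)$ to $W^*(e)$. For the value function, expanding (1) at the nodes above $x$ shows that this change reaches $t$ multiplied by $f_S(x)$.

For the distance function, $W(S)$ is the greatest length of a $t$-$s$ path in $G_S$. The paths that miss $x$ are unchanged. The greatest length of a path through $x$ rises from $l_S(x)+W^*(x)$ to $l_S(x)+W^*(e)$. ■

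In particular, a child is never lighter than its parent. For fixed $S$ and $x$, its weight is nondecreasing in $W^*(e)$.

### 2.3 Routes avoiding a set of nodes

**Definition 2** Let $x<h(e)$. An *$e$-route* to $x$ is a path that starts with an arc from $h(e)$ to a node of $T(e)$, carrying the length and multiplier given by $e$, and continues to $x$ in $G_\varnothing$. Its *inner* nodes are those other than $h(e)$ and $x$. It is *$U$-free* if no inner node belongs to $U$.

For given $x$ and $U$, let $z(e)$ be the greatest length of a $U$-free $e$-route to $x$. We need a structure that either finds $z(e)$ or supplies a node on a route attaining it.

The construction combines known ideas. These are small sets meeting a replacement path (Duan and Ren [7]), branching on failures (Chechik, Cohen, Fiat, and Kaplan [6]), path concatenation (Afek et al. [2]), paths of low congestion (Probst Gutenberg and Wulff-Nilsen [21]), and multiplicative weights (see Arora, Hazan, and Kale [4]).

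**Theorem 2** *Fix an integer $c\ge1$. Let $x<t$, $1\le r\le\kappa$ and $b=\lceil\kappa^{1/c}\rceil$. After $\kappa^{O(c)}$ preprocessing time, the following is possible for any set $U$ of at most $r$ nodes.*

1. *A node set $R$ is computed. Its size and the time to compute it are $O(r^{c+2}b\log^2\kappa)$.*
2. *For any $e$ with $h(e)>x$, a number $q(e)\le z(e)$ is then computed in $O(r)$ time. If $q(e)<z(e)$, some $U$-free $e$-route to $x$ of length $z(e)$ has an inner node in $R$.*

**Proof** For each pair of nodes joined by a path in $G_\varnothing$, fix a longest such path. These at most $n^2$ paths, including the one-node paths, are called *blocks*.

If $z(e)$ is finite, it is attained by a $U$-free route whose sequence of inner nodes splits into at most $r+1$ blocks. Indeed, $U$ cuts the remaining nodes into at most $r+1$ intervals. The inner nodes of a longest $U$-free route that lie in one interval form a subpath. Replace it by the block with the same ends. This block is no shorter, and it stays in the interval because arcs lead downward.

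*Preprocessing.* We describe a structure for a nonempty set $X$ of hyperarcs. At the root, $X$ consists of all hyperarcs with head above $x$. Put $M=\lfloor rb\log_2(3n)\rfloor+1$. Give every node $v$ the price $\lambda(v)=1$, and let $\Lambda$ denote the current sum of the prices. Perform the following steps in rounds $i=1,\dots,M$.

- Call a block *expensive* if its nodes have total price above $\Lambda/(M(r+1))$. Choose greedily a node set $R_i$ that meets all expensive blocks.
- For each $e\in X$, let $Q_i(e)$ be a longest $e$-route whose inner nodes split into at most $r+1$ blocks, none of them expensive. If there is no such route, $Q_i(e)$ is undefined.
- For each $v$, let $X_i(v)$ be the set of $e\in X$ such that $v$ is an inner node of $Q_i(e)$. Multiply $\lambda(v)$ by $1+|X_i(v)|/|X|$.

In the first step, a node drawn with probability proportional to its price meets any given expensive block with probability above $1/(M(r+1))$. So some node meets at least this fraction of the expensive blocks not yet met, and $|R_i|=O(Mr\log n)$.

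The routes $Q_i(e)$ are found in polynomial time by dynamic programming on the last node and the number of blocks used. We store their lengths, their node incidence vectors, and the numbers $|X_i(v)|$. The prices are rationals of polynomial bit length.

The inner nodes of each $Q_i(e)$ have total price at most $\Lambda/M$. The increase of $\Lambda$ in a round is the sum of these totals divided by $|X|$, and so is at most $\Lambda/M$. At the end, $\Lambda\le n(1+1/M)^M<3n$. Since $1+\xi\ge2^\xi$ for $0\le\xi\le1$, every node $v$ satisfies
$$\sum_{i=1}^M |X_i(v)|/|X|\le\log_2(3n).$$
Hence $|X_i(v)|>|X|/b$ holds in at most $b\log_2(3n)$ rounds. By the choice of $M$, every set $U$ of at most $r$ nodes has a *good* round $i$, in which $|X_i(u)|\le|X|/b$ for all $u\in U$.

Now build the structure recursively for every nonempty $X_i(v)$ of size at most $|X|/b$. As $b^c>m$, the recursion has at most $c$ levels. Each structure has at most $Mn$ children, so the total time is $\kappa^{O(c)}$.

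*Computing $R$.* Start at the root. In each visited structure, choose a good round $i$, add $R_i$ to $R$, and visit the children for the nonempty sets $X_i(u)$, $u\in U$. There are $O(r^c)$ visits, each costing $O(Mr\log n)$. This proves the first claim.

*Computing $q(e)$.* Start at the root and inspect $Q_i(e)$ for the chosen round $i$. If it is undefined, return $-\infty$. If it is $U$-free, return its length. Otherwise $e\in X_i(u)$ for some $u\in U$, and we continue in that child, which has been visited. The search ends after at most $c$ steps of cost $O(r)$, and clearly $q(e)\le z(e)$.

Suppose $z(e)$ is finite, and take a $U$-free route of this length with at most $r+1$ blocks. If it has no inner node in $R$, none of its blocks is expensive in any chosen round. Every inspected $Q_i(e)$ is then defined and has length at least $z(e)$. Thus $q(e)=z(e)$. ■

### 2.4 Matrix products

Fix $k,\varepsilon>0$, and recall that $\theta=\omega(k)-k$. The exponent $\omega(k)$ is the same over all fields of characteristic zero. It satisfies $\max\{2,1+k\}\le\omega(k)\le2+k$, so $1\le\theta\le2$.

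The second part of the next theorem uses a known bucketing technique from node-weighted shortest paths, see Chan [5] and Abboud et al. [1].

**Theorem 3** *Let $\Phi$ be a $K\times N$ matrix and $A$ an $N\times N$ matrix.*

1. *If both are real, $\Phi A$ can be computed in $O(N^{\omega(k)+\varepsilon}+KN^{\theta+\varepsilon})$ time.*
2. *If $\Phi$ has entries in $\mathbb R\cup\{-\infty\}$ and $A$ is a 0-1 matrix, all the numbers $\max\{\Phi(i,v):A(v,y)=1\}$ can be computed in $O(N^{\omega(k)+\varepsilon}+KN^{1+\theta/2+\varepsilon})$ time.*

**Proof** For the first claim, multiply the rows of $\Phi$ by $A$ in groups of $\lceil N^k\rceil$.

For the second, put $g=\lceil N^{1-\theta/2}\rceil$. Sort each row of $\Phi$ and cut it into at most $g$ buckets of $O(N/g)$ consecutive entries. Multiply the matrix formed by the at most $Kg$ incidence vectors of the buckets by $A$. For each $i$ and $y$, the product shows the highest bucket of row $i$ containing an index $v$ with $A(v,y)=1$, if there is one. Scanning that bucket gives the maximum.

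The product costs $O(N^{\omega(k)+\varepsilon}+KgN^{\theta+\varepsilon})$, and the remaining work costs $O(KN(\log N+g+N/g))$. Both are within the stated bound because $1\le\theta\le2$. ■

## 3 Finding the *K* shortest hyperpaths

Procedure *K-SHPsweep* in Figure 1 visits the nodes from $t$ down to $s$ and keeps at most $K$ feasible sets. It is a beam search, which is exact here because a child is never lighter than its parent. The *key* of $S$ is the pair $(W(S),|S|)$, ordered lexicographically.

```
1  procedure K-SHPsweep(H, s, t, K)
2     compute p and W*;  B := {∅};
3     for (x := n down to 1) do
4        compute the label at x of every S in B;
5        C := B ∪ {S+e : S in B, x in π_S, e a sidetrack with head x};
6        B := the min{K,|C|} members of C with smallest keys;
7     end for
8     sort B by weight and OUTPUT π_S for each S in B;
9  end procedure
```

*Figure 1: Finding the $K$ shortest hyperpaths in one sweep.*

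Let $\mathcal B_x$ be the set kept after iteration $x$, with $\mathcal B_{n+1}=\{\varnothing\}$.

**Theorem 4** *The set $\mathcal B_x$ consists of $K$ lightest feasible sets among those with no head below $x$, or of all of them if there are fewer than $K$. It contains the parent of each of its nonempty members. Apart from line 4 and the final sort, the procedure takes $O(\kappa+nK)$ time.*

**Proof** We use downward induction on $x$. Suppose a feasible set $S'$ with no head below $x$ is not a candidate on line 5. Its restriction $S$ to the heads above $x$ is then missing from $\mathcal B_{x+1}$. So $\mathcal B_{x+1}$ has $K$ members, all of weight at most $W(S)\le W(S')$, and all of them are candidates. This proves the first claim.

The parent of a nonempty candidate lies in $\mathcal B_{x+1}$ and has a strictly smaller key. It is therefore selected whenever its child is.

For the time bound, first arrange the sidetracks at each node in a binary heap ordered by $W^*(e)$. This takes $O(m)$ time. In iteration $x$, form a binary tree whose leaves are the members of $\mathcal B_{x+1}$ and whose fewer than $K$ inner nodes are dummies of key $-\infty$. Below each member $S$ with $x\in\pi_S$, attach an implicit copy of the heap of $x$, in which $e$ stands for $S+e$.

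By Theorem 1, this tree is heap-ordered and each key is available in constant time. Ties are broken by position, ancestors first. Frederickson's algorithm [10] selects the $j$ smallest elements of a heap-ordered binary tree in $O(j)$ time. Lines 5 and 6 therefore take $O(K)$ time.

Each member stores its parent, its lowest sidetrack and its key. It also stores its *history*, a linked list of its labels and predecessors at the nodes processed so far, most recent first. A new member shares the earlier part of this list with its parent. Thus an iteration adds $O(K)$ list cells, and each output hyperpath is read from its history in $O(n)$ time. ■

The final sort takes $O(K\log K)$ time. As there are at most $m^n$ hyperpaths, it also takes $O(Kn\log\kappa)$ time. We list the members in order of creation, so parents precede their children. It remains to implement line 4.

### 3.1 Labels from the parent

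Consider the value function. Let $g(y,x)$ be the sum of the multiplier products of the $y$-$x$ paths in $G_\varnothing$. The corresponding sum over the $e$-routes to $x$ is
$$g_e(x)=\sum_{y\in T(e)}a_e(y)\,g(y,x).$$
We have $g(x,x)=1$, $g(y,x)=0$ for $y<x$, and $g(y,x)=g_{p(y)}(x)$ for $y>x$. All these numbers can therefore be found in $O(n\kappa)$ time.

Now $f_\varnothing(x)=g(t,x)$. If $S+e\in\mathcal B_{x+1}$ has parent $S$ and $u=h(e)$, then
$$f_{S+e}(x)=f_S(x)+f_S(u)\big(g_e(x)-g_{p(u)}(x)\big).$$
Indeed, only the paths through $u$ change, and below $u$ both digraphs agree with $G_\varnothing$. This is the classical Sherman–Morrison update. It takes constant time, since $S\in\mathcal B_{x+1}$ and $f_S(u)$ can be recorded when $S+e$ is created.

The same computation with all multipliers equal to $1$ counts the $t$-$x$ paths, and so decides whether $x\in\pi_{S+e}$. Together with Theorem 4, this proves the following.

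**Theorem 5** *For the value function, the $K$ shortest hyperpaths in an acyclic hypergraph can be found in $O(n\kappa+nK+K\log K)$ time.*

### 3.2 One scan for a group of hyperpaths

Consider the distance function. We now keep the histories in balanced trees with path copying, so that an entry can be read or added in $O(\log n)$ time. We have $l_S(t)=0$, and for $x<t$
$$l_S(x)=\max\{l_S(h(e))+w(e):\ e\in FS(x),\ p_S(h(e))=e\}. \tag{2}$$
Scanning $FS(x)$ for every member would cost order $\kappa K$ in total. We show that one scan suffices for a whole group of members.

**Theorem 6** *Fix an integer $c\ge1$. For the distance function, the $K$ shortest hyperpaths in an acyclic hypergraph can be found in time*
$$\kappa^{O(c)}+O\big(Kn\kappa^{2/c}+K\kappa^{1-1/(c+2)^2}\big).$$

**Proof** Put $r=\lceil\kappa^{1/(c(c+4))}\rceil$, and build the structure of Theorem 2 for every $x<t$.

In iteration $x<t$, the members of $\mathcal B_{x+1}$ form a tree by Theorem 4. Each edge of this tree corresponds to an added sidetrack. Cut a depth-first tour of the tree into $O(K/r+1)$ walks of at most $r$ edges. The members visited by one walk form a *group*.

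Fix a group, and let $U$ be the set of heads of the sidetracks on its walk. Then $|U|\le r$. If $U$ is empty, the group has one member and we use (2). Assume that $U$ is nonempty.

The group is a subtree, and all heads of its topmost member lie above $U$. Every other member is obtained from the topmost one by adding sidetracks with heads in $U$. Hence:

(a) the predecessor functions of all members agree outside $U$;

(b) they agree with $p$ at every node $v\notin U$ with $s<v<\max U$.

Apply Theorem 2 to $x$ and $U$, and put
$$Y=\{v\in U\cup R:\ x<v\le\max U\},\qquad d_S=\max_{v\in Y}\big\{l_S(v)+q(p_S(v))\big\}$$
for each member $S$ of the group. By (b), a $U$-free $p_S(v)$-route with $v\in Y$ is a path of $G_S$. Therefore $d_S\le l_S(x)$.

We claim that
$$l_S(v)+z(p_S(v))\le d_S\qquad\text{for all }v\in Y, \tag{3}$$
and prove this by induction on $v$. If $q(p_S(v))=z(p_S(v))$, it is immediate. Otherwise some longest $U$-free $p_S(v)$-route has an inner node $v'\in R$. Then $v'\in Y$ and $v'<v$, and $p_S(v')=p(v')$ by (b). The part of the route up to $v'$ is a path of $G_S$, and the rest is a $U$-free $p(v')$-route. Consequently
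$$l_S(v)+z(p_S(v))\le l_S(v')+z(p_S(v'))\le d_S,$$
which proves (3).

Consider a $t$-$x$ path in $G_S$ that meets $U$, and let $u$ be its last node in $U$. By (b), the part from $u$ onward is a $U$-free $p_S(u)$-route. By (3), the path has length at most $d_S$.

By (a), the $t$-$x$ paths that miss $U$ are the same for all members. Let $z_0$ be their greatest length. We have shown that
$$l_S(x)=\max\{d_S,z_0\}$$
for every member $S$ of the group.

We do not compute $z_0$. Instead we choose a member $S^*$ with the *smallest* $d_{S^*}$ and find $l_{S^*}(x)$ from (2). For every member $S$ of the group,
$$\max\{d_S,\ l_{S^*}(x)\}=\max\{d_S,d_{S^*},z_0\}=\max\{d_S,z_0\}=l_S(x).$$
Thus one scan of $FS(x)$ gives all labels of the group.

It remains to add up the costs. A group has at most $r+1$ members, and each term in $d_S$ costs $O(r+\log n)$. Computing $R$ and all $d_S$ therefore takes $O(r^{c+4}b\log^3\kappa)$ time per group, where $b=\lceil\kappa^{1/c}\rceil$. Over all groups and iterations, this is
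$$O\big(n(K+r)\,r^{c+3}b\log^3\kappa\big)=O\big(n(K+r)\kappa^{2/c}\big).$$
The scans take $O((K/r+1)\kappa\log\kappa)$ time in total. Since $c(c+4)<(c+2)^2$, this is $O(\kappa\log\kappa+K\kappa^{1-1/(c+2)^2})$. The histories and the final sort cost $O(Kn\log\kappa)$. ■

**Corollary 1** *For every $\gamma>0$ there are $C$ and $\eta>0$ such that, for both weighting functions, the $K$ shortest hyperpaths in an acyclic hypergraph with $\kappa\ge n^{1+\gamma}$ can be found in $O(\kappa^C+K\kappa^{1-\eta})$ time.*

**Proof** We have $n\le\kappa^{1/(1+\gamma)}$. For the value function, use Theorem 5 with the bound $O(Kn\log\kappa)$ for sorting. For the distance function, use Theorem 6 with $2/c<\gamma/(1+\gamma)$. ■

### 3.3 Labels from matrix products

All labels satisfy a recursion of the form
$$\varphi_S(y)=\bigoplus_{v>y}\varphi_S(v)\otimes\mu(p_S(v),y),\qquad y<t, \tag{4}$$
over a semiring, with $\varphi_S(t)$ equal to its unit. The coefficient $\mu(e,y)$ is the zero of the semiring if $y\notin T(e)$. For $y\in T(e)$, there are three cases.

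- For $l_S$, the operations are $(\max,+)$ and $\mu(e,y)=w(e)$.
- For $f_S$, they are $(+,\times)$ and $\mu(e,y)=a_e(y)$.
- For membership in $\pi_S$, they are $(\vee,\wedge)$ and $\mu(e,y)$ is true.

For the value function, the last two are handled side by side.

We evaluate (4) by repeated halving, as in on-line multiplication (Fischer and Stockmeyer [9]). The obstacle is that the coefficients depend on $S$. However, the terms from sidetracks can be inherited from the parent, and the remaining terms use a matrix common to all members.

**Theorem 7** *Fix $k,\varepsilon>0$, and let $\theta=\omega(k)-k$. The $K$ shortest hyperpaths in an acyclic hypergraph can be found in time*
$$O\big(\kappa+n^{\omega(k)+\varepsilon}+Kn^{1+\theta/2+\varepsilon}+K\log K\big)$$
*for the distance function, and in time*
$$O\big(\kappa+n^{\omega(k)+\varepsilon}+Kn^{\theta+\varepsilon}+K\log K\big)$$
*for the value function.*

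**Proof** We carry out the iterations of the sweep recursively. The call for an interval $I=[i,j]$ performs iterations $j,j-1,\dots,i$. For every $S\in\mathcal B_{j+1}$ and $y\in I$, it receives the partial sum $\psi_S(y)$ of the terms of (4) with $v>j$. In the first call, $I=[1,n]$, and $\psi_\varnothing$ is the unit at $t$ and the zero elsewhere.

If $I=\{x\}$, the partial sums are the labels at $x$, and we execute lines 5 and 6. Otherwise split $I$ into an upper half $I^+$ and a lower half $I^-$. First make the call for $I^+$, passing on the given partial sums.

For each member $S$ kept after this call, and each $y\in I^-$, the call for $I^-$ needs
$$\psi_{S^\circ}(y)\oplus\alpha_S(y)\oplus\beta_S(y).$$
Here $S^\circ$ is the restriction of $S$ to the heads above $j$. The sum $\alpha_S(y)$ collects the terms of (4) in which $v\in I^+$ is a head of $S$, and $\beta_S(y)$ collects the other terms with $v\in I^+$. We compute the three parts in turn.

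The set $S^\circ$ belongs to $\mathcal B_{j+1}$, because each iteration only keeps or extends existing members. It is reached by following at most $|I^+|$ parent pointers. It has the same labels and predecessors as $S$ above $j$, so $\psi_{S^\circ}(y)$ is the correct partial sum. The labels and predecessors of $S$ on $I^+$ are read from its history in $O(|I|)$ time.

If $S$ has no head in $I^+$, then $\alpha_S$ is zero. Otherwise let $S'$ be its parent and $e$ its lowest sidetrack. The two sets have equal labels at $h(e)$ and above, so
$$\alpha_S(y)=\alpha_{S'}(y)\oplus\big(\varphi_S(h(e))\otimes\mu(e,y)\big).$$
By Theorem 4, $S'$ is also a current member. Processing parents first, and finding coefficients by binary search, we obtain all $\alpha_S(y)$ in $O(K|I|\log n)$ time.

For $v\in I^+$, let $\Phi(S,v)$ be the zero of the semiring if $v$ is a head of $S$, and $\varphi_S(v)$ otherwise. Then
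$$\beta_S(y)=\bigoplus_{v\in I^+}\Phi(S,v)\otimes\mu(p(v),y).$$
The second factor does not depend on $S$, and its matrix is built in $O(|I|^2\log n)$ time. For the value function we need one real product and one Boolean product. The first part of Theorem 3 computes both. For the distance function,
$$\beta_S(y)=\max\{\Phi(S,v)+w(p(v)):\ v\in I^+,\ y\in T(p(v))\}.$$
After adding $w(p(v))$ to column $v$ of $\Phi$, this is the problem in the second part of Theorem 3.

At recursion depth $d$ there are at most $2^d$ intervals, each of length $O(n/2^d)$. All exponents of $N$ in Theorem 3 exceed $1$. The costs of the products thus form a geometric series dominated by the first call. The remaining work for the labels is $O(Kn\log^2n+n^2\log n)$, which is absorbed since $\theta\ge1$ and $\omega(k)\ge2$. Theorem 4 completes the proof. ■

Lotti and Romani [15] proved that $\omega(k)-k\to1$ as $k\to\infty$. This gives the following.

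**Corollary 2** *For every $\varepsilon>0$ there is a $C$ such that the $K$ shortest hyperpaths in an acyclic hypergraph can be found in $O(\kappa+n^C+Kn^{3/2+\varepsilon}+K\log K)$ time for the distance function, and in $O(\kappa+n^C+Kn^{1+\varepsilon}+K\log K)$ time for the value function.*

Theorem 7 also applies to small $K$. The table lists three choices of $k$, omitting factors $n^\varepsilon$ and the terms $\kappa+K\log K$. Its last two rows rely on recent preprints.

| Bound used | Set-up | Per hyperpath, distance | Per hyperpath, value |
|---|---|---|---|
| $\omega(1)<2.372$ [3] | $n^{2.372}$ | $n^{1.686}$ | $n^{1.372}$ |
| $\omega(1)\le9/4$ [19] | $n^{9/4}$ | $n^{13/8}$ | $n^{5/4}$ |
| $\omega(1/2)=2$ [22] | $n^2$ | $n^{7/4}$ | $n^{3/2}$ |

For example, let $\kappa=\Theta(n^2)$. By the last row, $\sqrt n$ hyperpaths can be ranked for the value function in almost the time needed to read the input.

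## 4 Lower bounds

We first show that matrix multiplication is inherent in the problem.

**Theorem 8** *For either weighting function, the Boolean product of a $K\times N$ matrix $A$ and an $N\times N$ matrix $B$ can be read from the $K$ shortest hyperpaths in an acyclic hypergraph with $2N+2$ nodes and size $O(KN+N^2)$.*

**Proof** Use nodes $s,x_1,\dots,x_N,y_1,\dots,y_N,t$. Each $x_j$ has one entering hyperarc, with tail $\{s\}$. Each $y_i$ has one, with tail $\{s\}\cup\{x_j:B_{ij}=1\}$. For each row $\rho$ of $A$, a hyperarc $e_\rho$ with tail $\{s\}\cup\{y_i:A_{\rho i}=1\}$ enters $t$. There are exactly $K$ hyperpaths. The one that uses $e_\rho$ contains $x_j$ if and only if entry $(\rho,j)$ of the product is $1$. ■

For $K=n^k$, the value bound in Theorem 7 is $O(\kappa+n^{\omega(k)+\varepsilon})$. Its exponent therefore cannot be lowered unless Boolean matrices of this shape can be multiplied with an exponent below $\omega(k)$.

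The next result does not depend on how hyperpaths are reported. In the *$k$-Orthogonal Vectors* problem ($k$-OV), we are given sets $A_1,\dots,A_k$ of $N$ vectors each from $\{0,1\}^D$. The question is whether one vector can be chosen from each set so that no coordinate is $1$ in all of them. The $k$-OV conjecture says that for no $k\ge2$ and $\eta>0$ can this be decided in $N^{k-\eta}D^{O(1)}$ time, see Lampis and Lu [14].

**Theorem 9** *Suppose that, for one of the two weighting functions, the weight of the $K$th shortest hyperpath in every acyclic hypergraph can be found in $O(\kappa^C+K\kappa^{1-\eta})$ time, for constants $C\ge1$ and $0<\eta\le1$. Then, in the same model of computation, $k$-OV can be solved in $N^{k-\eta}D^{O(1)}$ time for every fixed integer $k\ge C+1$.*

**Proof** The hypergraph has the following *main* nodes, listed from the top.

- The nodes $u_1=t,u_2,\dots,u_{k-1}$.
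- Four nodes $v(j,i,\beta,\sigma)$, with $\beta,\sigma\in\{0,1\}$, for each *stage* $(j,i)$. The stages, with $1\le j\le D$ and $1\le i<k$, come in lexicographic order.
- A node $x_a$ for each $a\in A_k$.

Each main node is entered by an arc of weight $0$ from $s$. It also has *moves*, each of which *opens* some lower main nodes and *blocks* some.

- Node $u_i$ has a move for each $a\in A_i$, which blocks all $v(j,i,\beta,\sigma)$ with $\beta\ne a[j]$. It opens $u_{i+1}$ if $i<k-1$, and otherwise the two nodes $v(1,1,\cdot,1)$.
- Node $v(j,i,\beta,\sigma)$ with $i<k-1$ has one move, which opens the two nodes $v(j,i+1,\cdot,\beta\sigma)$.
- Node $v(j,k-1,\beta,\sigma)$ has one move. It opens the two nodes $v(j+1,1,\cdot,1)$ if $j<D$, and all $x_a$ if $j=D$. If $\beta\sigma=1$, it blocks every $x_a$ with $a[j]=1$.
- Node $x_a$ has one move, which opens and blocks nothing.

A move $e$ is a hyperarc of weight $0$ whose tail consists of the opened nodes and a new node $y_e$. The only hyperarc entering $y_e$ has weight $1$, and its tail consists of $s$ and the blocked nodes. Its multipliers equal $L=(k-1)(D+1)+N$. All other multipliers are $1$. The hypergraph is acyclic, and $\kappa=O(ND)$.

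A hyperpath is determined by its moves. Call it *legal* if none of its moves blocks the head of another. In a legal hyperpath, the head of each move is $t$ or is opened by another move. Its moves therefore follow an initial part of this course:

1. Choose $a_1\in A_1,\dots,a_{k-1}\in A_{k-1}$.
2. In each stage $(j,i)$, move at the only node that is opened and not blocked. This node has $\beta=a_i[j]$ and $\sigma=a_1[j]\cdots a_{i-1}[j]$.
3. Move at any set of unblocked nodes $x_a$.

In the last step, $x_a$ is unblocked exactly when $a_1,\dots,a_{k-1},a$ is a solution of the instance.

A legal hyperpath has distance at most $1$. Its value equals its number of moves, which is at most $L$. In an illegal hyperpath, some $y_e$ depends on a node of weight at least $1$. Its distance is therefore at least $2$ and, since all multipliers are at least $1$, its value exceeds $L$.

Define $K$ by
$$K-1=1+N+\dots+N^{k-1}+(k-1)DN^{k-1}.$$
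This is the number of legal hyperpaths with no move at any $x_a$. Illegal hyperpaths exist, so there is a $K$th shortest hyperpath. It is legal if and only if the instance has a solution, and its weight shows which is the case. The assumed algorithm finds this weight in $O((ND)^C+N^{k-\eta}D^2)$ time. ■

Under the conjecture, the density condition in Corollary 1 thus cannot be dropped. Since $n\le\kappa$, the bound $O(\kappa^C+Kn^{1-\eta})$ is excluded as well, even if only the weights are required.

## 5 Conclusion

After polynomial preprocessing, the $O(\kappa K)$ bound of [18] can be improved by a polynomial factor for both weighting functions on acyclic hypergraphs with $\kappa\ge n^{1+\gamma}$. Under the $k$-OV conjecture, no such improvement holds for all acyclic hypergraphs. The results are asymptotic: the preprocessing in Theorem 6 has high degree, and Theorem 7 depends on fast matrix multiplication.

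For the value function, the time per hyperpath in Theorem 5 matches the worst-case output size, apart from sorting. For the distance function, a gap remains between $n$ and $n^{3/2+\varepsilon}$, and we leave it open.
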